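# On the Exact Rate of Cache-Aided Multi-User Private Information Retrieval with Small Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cache-aided multi-user private information retrieval with $S\ge2$ non-colluding databases, $N\ge 2$ files and $K\ge N$ users, each with a cache of $M$ files. Decoding is exact, and the queries are independent of the file contents. The rate is at least $N(1-M)$. Rajput and Rajan reached this bound at one cache size below $1/K$, assuming that every file is demanded and that the databases do not know which user holds which cache content. Under the same two assumptions, we show that the bound is attained if and only if $M\le 1/K$. Our scheme needs only two databases and subpacketization $K$, and for $S=2$ it enlarges the earlier range of $M$ by a factor of $2^{N-1}$. We then drop the assumptions. If the databases know every user's cache, the bound is attained exactly for $M\le\frac{S-1}{SK-1}$ when every file is demanded, and exactly for $M\le \frac{S-1}{SK-1+1/(K-N+1)}$ when the demands are arbitrary. In the last setting we also find the next segment of the optimal tradeoff for $N=K$. This completes the tradeoff for two files and two users, whose converse was open for $S\geq4$.

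**Index Terms.** Private information retrieval, coded caching, coded placement, cut-set bound.

## I. Introduction

Private information retrieval (PIR) lets a user download a file from replicated databases while no single database learns which file it is [1], [2]. Coded caching [3] uses the users' storage to shorten a broadcast that serves all of them. Zhang, Wan, Sun, Ji and Caire [4] combined the two into cache-aided multi-user PIR (MuPIR). For general parameters they gave an order-optimal scheme, the product design. For two files and two users they gave a better scheme. Its optimality was verified by computer for two and three databases and left open for four or more [4, Remark 1]. Other schemes, with uncoded placement, appear in [5], [6].

For $N\le K$, the cut-set bound $R\ge N(1-M)$ of [3] is the natural target for small caches. Without privacy, the scheme of Chen, Fan and Letaief (CFL) [7] attains it for $M\le 1/K$. Rajput and Rajan [8] brought the CFL placement to MuPIR. Their users assign the cache contents among themselves by a secret permutation, and every file is assumed to be demanded. Their Theorems 1 and 2 give, with subpacketization $KS^{N-1}$, the pair

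$$M_{\rm RR}=\frac{NS^{N-1}-q}{KS^{N-1}},\qquad R=N(1-M_{\rm RR}),\tag{1}$$

where the integer $q$ is recalled in Section V. Small caches have also been studied without privacy beyond $M=1/K$ [9], [10], and with privacy against the other users, which is a different requirement [11].

In this paper we find the largest cache size at which the cut-set bound can be met privately, both in the setting of [8] and in the original setting of [4].

*Notations:* We write $[n]=\{1,\dots,n\}$, $A_{1:n}=(A_1,\dots,A_n)$ and $Z_U=(Z_k)_{k\in U}$. The collection of all files other than $W_n$ is $\overline W_n$. Throughout, $S\ge2$, $2\le N\le K$, and
$$r=K-N+1.$$

### A. Cache-aided multi-user private information retrieval [4], [8]

Each of the $S$ databases holds independent uniform files $W_1,\dots,W_N$ of $L$ bits. A scheme specifies $K$ cache contents $Y_1,\dots,Y_K$, which are functions of the files with at most $ML$ bits each. User $k$ stores $Z_k=Y_{p_k}$, where $P=(p_1,\dots,p_K)$ is a permutation of $[K]$. There are two kinds of placement.

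- In *open placement* [4], $P$ is the identity.
- In *hidden placement* [8], $P$ is uniform, independent of the demands, and known only to the users. As in [8], it is not charged to the cache and protects one delivery phase.

Given the demand vector $\theta=(d_1,\dots,d_K)$, the users jointly draw queries $Q_1,\dots,Q_S$. The triple $(\theta,P,Q_{1:S})$ is independent of the files. Database $s$ broadcasts an answer $A_s$, a function of $Q_s$ and the files whose length is determined by $Q_s$. For every allowed $\theta$ we require

$$H(W_{d_k}\mid P,Q_{1:S},A_{1:S},Z_k)=0,\qquad k\in[K].$$

For $\theta$ random with full support on the allowed demands, privacy means

$$I(\theta;Q_s,A_s,W_{1:N},Y_{1:K})=0,\qquad s\in[S].$$

Equivalently, the distribution of $Q_s$ is the same for every allowed $\theta$. The rate $R$ is the expected total length of the answers divided by $L$.

Call $\theta$ *covering* if every file is demanded. We consider three settings.

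| Setting | Placement | Allowed demands | Optimal rate |
|---|---|---|---|
| H (that of [8]) | hidden | covering | $R^*_{\rm H}(M)$ |
| C | open | covering | $R^*_{\rm C}(M)$ |
| A (that of [4]) | open | all | $R^*_{\rm A}(M)$ |

The optimal rate is the least $R$ such that $(M,R)$ is a limit of pairs attained by schemes, linear or not.

The pair $(0,N)$ is attained by always requesting all the files, and any scheme can share memory with this one. Under open placement, any two schemes can share memory by running on disjoint parts of the files with independent randomness.

### B. Our contributions

- Our main result, Theorem 5, is that in settings H, C and A the optimal rate equals $N(1-M)$ if and only if $M$ is at most, respectively,
$$M_{\rm H}=\frac1K,\qquad M_{\rm C}=\frac{S-1}{SK-1},\qquad M_{\rm A}=\frac{r(S-1)}{r(SK-1)+1}.\tag{2}$$

- For $N=K$, Theorem 6 determines $R^*_{\rm A}$ on the longer interval that ends at
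$$M'=\frac{(S-1)N}{SN(N-1)-1}.\tag{3}$$
As a consequence, the two-file, two-user scheme of [4] is optimal for every $S$ (Corollary 1).

- In Section II we give a method for making a coded caching scheme private under open placement. Section III contains the schemes, and Section IV the lower bounds.

- In Section V we show that $M_{\rm H}>M_{\rm RR}$ for all parameters, with ratio $2^{N-1}$ when $S=2$. The subpacketization falls from $KS^{N-1}$ to $K$.

To our knowledge, the thresholds (2) were previously known only for $N=K=2$: in setting A for $S\in\{2,3\}$, and in setting C for $S=2$ [4].

## II. Private retrieval of coded caching transmissions

The method keeps a few symbols of each file out of the caches. Each answer mixes these symbols with random combinations of the others, and differences between answers give the transmissions of an ordinary caching scheme.

Random masking of queries goes back to [1], and compressing answers by an MDS code is due to Banawan and Ulukus [12]. For two files, [4] and [5] already split the files into $S-1$ blocks plus extra symbols and let one database answer file by file. We first illustrate the method on a case solved in [4].

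**Example 1.** Let $S=N=K=2$, with binary files $(a_1,a_2,a_3)$ and $(b_1,b_2,b_3)$ and caches $Z_k=a_k+b_k$. The users draw uniform bits $g_1,g_2,h_1,h_2$, and database 1 returns
$$a_3+g_1a_1+g_2a_2,\qquad b_3+h_1b_1+h_2b_2.$$
For $\theta=(1,2)$, database 2 receives the same query with $g_2$ and $h_1$ flipped. The differences of the answers are $a_2$ and $b_1$. User 1 then finds $a_1$ from its cache and $a_3$ from the first answer, and user 2 proceeds likewise. For $\theta=(2,1)$, the bits $g_1$ and $h_2$ are flipped instead. Each query is uniform, so $(1/3,4/3)$ is attained in setting C.

In general, let $\mathbb F$ be a finite field of characteristic two. Let $b\le Na$ and $\epsilon\in\{0,1\}$. A *base scheme of type* $(\ell,\mu,a,b,\epsilon)$ is a one-server caching scheme, with no privacy, for files $w_1,\dots,w_N\in\mathbb F^\ell$. Each user stores $\mu$ symbols, and every allowed demand is served by the following transmissions:

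1. at most $b$ linear forms that each involve a single file, with at most $a$ of them for any one file;
2. if $\epsilon=1$, one further linear form, which may involve all the files.

**Lemma 1.** *Let $|\mathbb F|\ge Na$. A base scheme of type $(\ell,\mu,a,b,\epsilon)$ yields a private scheme with open placement for the same demands. Its subpacketization is $F=(S-1)\ell+a+\epsilon$, and*
$$M=\frac{(S-1)\mu}{F},\qquad R=N-\frac{(S-1)(N\ell-b-\epsilon)}{F}.$$

*Proof.* Put $\rho=a+\epsilon$. Fix a $b\times Na$ Vandermonde matrix with distinct nodes, so that any $b$ of its columns are independent. Define a linear map $B:(\mathbb F^\rho)^N\to\mathbb F^{b+\epsilon}$ as follows. It applies the matrix to the vector made of the first $a$ coordinates of each of its $N$ arguments. If $\epsilon=1$, it also outputs the sum of their last coordinates. The map $B$ does not depend on the demand.

For a demand $\theta$, define $\rho\times\ell$ matrices $E_1,\dots,E_N$. The first $a$ rows of $E_i$ are the single-file forms of file $i$, padded with zero rows. If $\epsilon=1$, the last row is the part of the further form that acts on file $i$. At most $b$ of the $Na$ inputs to the Vandermonde matrix can be nonzero, and the users know their positions. Hence $B(E_1w_1,\dots,E_Nw_N)$ determines all the transmissions of the base scheme.

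*Placement.* Write $W_i=(w_i^{(2)},\dots,w_i^{(S)},t_i)$ with $w_i^{(s)}\in\mathbb F^\ell$ and $t_i\in\mathbb F^\rho$. For each $s\ge2$, apply the base placement to $w_1^{(s)},\dots,w_N^{(s)}$. Each cache then holds $(S-1)\mu$ symbols.

*Delivery.* Let $u_i=(w_i^{(2)},\dots,w_i^{(S)})$, and let $E_i^{(s)}$ be the matrix with $E_i^{(s)}u_i=E_iw_i^{(s)}$. The users draw independent uniform $\rho\times(S-1)\ell$ matrices $G_1,\dots,G_N$. Database 1 receives $(G_i)_{i\in[N]}$ and returns $v_i=t_i+G_iu_i$ for every $i$. Database $s\ge2$ receives $(G_i+E_i^{(s)})_{i\in[N]}$ and returns
$$B\Big(\big(t_i+(G_i+E_i^{(s)})u_i\big)_{i\in[N]}\Big).$$

*Decoding.* Subtracting $B(v_1,\dots,v_N)$ from answer $s$ leaves $B(E_1w_1^{(s)},\dots,E_Nw_N^{(s)})$. User $k$ therefore decodes $w_{d_k}^{(s)}$ for every $s\ge2$. It then computes $t_{d_k}=v_{d_k}-G_{d_k}u_{d_k}$.

*Privacy and rate.* For every $\theta$, each query is a uniform tuple of matrices. The answers contain $N\rho+(S-1)(b+\epsilon)=NF-(S-1)(N\ell-b-\epsilon)$ symbols. ∎

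## III. Schemes for cache-aided multi-user private information retrieval

### A. CFL coded caching scheme [7]

Each file $w_i$ has $K$ symbols $w_{i,1},\dots,w_{i,K}$, and user $k$ stores $\sum_i w_{i,k}$. Let $D_i$ be the set of users who demand file $i$. For each $i$, the server sends $w_{i,k}$ for all $k\notin D_i$. It also sends $w_{i,k}+w_{i,k'}$ for every two consecutive elements $k,k'$ of $D_i$.

User $k$ receives every term of its cached sum except $w_{d_k,k}$, so it finds that term. The transmitted sums then give $w_{d_k,k'}$ for all $k'\in D_{d_k}$, and the rest of the file was sent directly.

We call this the *CFL delivery*. It works for every demand vector. It uses $K-1$ single-file forms for each demanded file and $K$ for each other file.

### B. Proposed scheme for hidden placement

A secret permutation conceals who demands a file. The CFL delivery would still reveal how many users demand it, which matters as soon as $N<K$. We divide an equivalent set of transmissions between two databases so that neither can see these numbers. The other databases stay idle.

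For $0\le n\le N$, define
$$T_n=\{i\in[N]: i<n,\ n-i\text{ odd}\}\ \cup\ \{i\in[N]: i>n,\ i-n\text{ even}\}.$$
Let $n\in[N]$. Then $n$ lies in neither $T_{n-1}$ nor $T_n$, and by parity every $i\ne n$ lies in exactly one of them. Thus
$$T_{n-1}\text{ and }T_n\text{ partition }[N]\setminus\{n\}.\tag{4}$$

**Placement phase:** Split $W_i$ into $K$ equal subfiles $W_{i,1},\dots,W_{i,K}$, and let $Y_j=\bigoplus_i W_{i,j}$. User $k$ stores $Y_{p_k}$.

**Delivery phase:** A query is a set of items of two kinds.

- A *pair* $\{j,j'\}\subseteq[K]$ is answered by $W_{i,j}\oplus W_{i,j'}$ for all $i\in[N]$.
- A *singleton* $\langle n;j\rangle$, with label $n\in\{0,\dots,N\}$ and index $j\in[K]$, is answered by $W_{i,j}$ for all $i\in T_n$.

Let $\theta$ be covering. For $n\in[N]$, let $j_1,\dots,j_c$ be the indices $p_k$ of the users who demand file $n$, in increasing order of $k$. Here $c\ge1$. Form the list
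$$\mathcal L_n=\big(\langle n-1;j_1\rangle,\ \{j_1,j_2\},\ \{j_2,j_3\},\ \dots,\ \{j_{c-1},j_c\},\ \langle n;j_c\rangle\big).$$
Concatenating $\mathcal L_1,\dots,\mathcal L_N$ gives a list of $K+N$ items. The items in odd positions form $Q_1$, and those in even positions form $Q_2$. Each query is sent as an *unordered* set.

**Decoding:** Let $i\ne n$. By (4), one of the two singletons of $\mathcal L_n$ gives $W_{i,j_1}$ or $W_{i,j_c}$. The pairs of $\mathcal L_n$ then give all of $W_{i,j_1},\dots,W_{i,j_c}$. So every user knows $W_{i,p_k}$ whenever $d_k\neq i$.

A user $k$ with $d_k=n$ now obtains $W_{n,p_k}$ from its cache. The pairs of $\mathcal L_n$ give it the remaining subfiles of $W_n$.

**Theorem 1.** *In setting H, this scheme is private and attains $M=1/K$ and $R=N(1-1/K)$ with subpacketization $K$.*

*Proof.* The $K-N$ pairs cost $N$ subfiles each. By (4), the two singletons of each $\mathcal L_n$ together cost $N-1$ subfiles. The total is $N(K-N)+N(N-1)=N(K-1)$, which gives the rate.

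For privacy, note three properties of the concatenated list.

1. Each index $j\in[K]$ occurs in exactly two items, and these are adjacent. So it occurs exactly once in each query.
2. Each label $n$ with $1\le n\le N-1$ occurs in exactly two items, the last of $\mathcal L_n$ and the first of $\mathcal L_{n+1}$. So it too occurs exactly once in each query.
3. Label $0$ occurs only in position $1$, and label $N$ only in position $K+N$.

Hence, for $s\in\{1,2\}$, the set $\Lambda_s$ of labels in $Q_s$ depends only on $N$ and $K$. Let $\Omega_s$ be the set of partitions of $[K]$ into one labelled singleton for each label in $\Lambda_s$ and unlabelled pairs. Then $Q_s\in\Omega_s$ for every covering $\theta$.

The permutations of $[K]$ act transitively on $\Omega_s$. For fixed $\theta$, replacing $(p_k)_k$ by $(\sigma(p_k))_k$ replaces $Q_s$ by $\sigma(Q_s)$. Since $P$ is uniform, $Q_s$ is uniform on $\Omega_s$, whatever $\theta$ is. ∎

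**Example 2.** Take $N=3$, $K=5$ and $\theta=(2,3,2,1,3)$, an instance also treated in [8]. Here $T_0=T_3=\{2\}$, $T_1=\{3\}$ and $T_2=\{1\}$. The list is
$$\langle0;p_4\rangle,\ \langle1;p_4\rangle,\ \langle1;p_1\rangle,\ \{p_1,p_3\},\ \langle2;p_3\rangle,\ \langle2;p_2\rangle,\ \{p_2,p_5\},\ \langle3;p_5\rangle,$$
and the answers are as follows.

| DB1 | DB2 |
|---|---|
| $W_{1,p_3},\ W_{2,p_4},\ W_{3,p_1}$ | $W_{1,p_2},\ W_{2,p_5},\ W_{3,p_4}$ |
| $W_{i,p_2}\oplus W_{i,p_5},\ i=1,2,3$ | $W_{i,p_1}\oplus W_{i,p_3},\ i=1,2,3$ |

This attains $(1/5,12/5)$ with two databases and $5$ subfiles per file. The example in [8] attains $(4/45,41/15)$ with three databases and $45$ subfiles per file.

### C. Proposed schemes for open placement

In Lemma 1, a smaller per-file load $a$ gives a larger cache size. We therefore look for base schemes on the cut-set bound whose transmissions are spread as evenly as possible over the files.

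**Theorem 2.** *The rate $N(1-M)$ is attained at $M=M_{\rm C}$ in setting C and at $M=M_{\rm A}$ in setting A.*

*Proof.* For covering demands, the CFL scheme is a base scheme of type $(K,1,K-1,N(K-1),0)$. Lemma 1 gives $F=SK-1$, $M=M_{\rm C}$ and $R=N(1-M)$.

For arbitrary demands, take $r$ copies of the CFL placement on disjoint symbols, so that $\ell=rK$ and $\mu=r$. Put
$$a=r(K-1)+1,\qquad b=rN(K-1)=N(a-1).$$

If $\theta$ is covering, use the CFL delivery on every copy. Each file contributes $a-1$ forms, for a total of $b$.

Otherwise, use the CFL delivery on $r-1$ copies, and on the last copy send the demanded files in full. A demanded file contributes $(r-1)(K-1)+K=a$ forms. Any other file contributes $(r-1)K=a-N$ forms. At least one file is not demanded, so the total is at most $Na-N=b$.

This is a base scheme of type $(rK,r,a,b,0)$, and $N\ell-b=N\mu$. Lemma 1 gives $F=r(SK-1)+1$, $M=M_{\rm A}$ and $R=N(1-M)$. ∎

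For $N=K$ we obtain a further point from a placement of Gómez-Vilardebó [9].

**Theorem 3.** *Let $N=K$. In setting A, the cache size $M'$ in (3) is attained with rate*
$$R'=N(1-M')+\frac{S-1}{SN(N-1)-1}.$$

*Proof.* See the Appendix. ∎

## IV. Lower bounds and optimality of the proposed schemes

Fix any scheme with parameters $(M,R)$, measure entropy in units of $L$ bits, and put
$$\delta=R-N(1-M).$$
For a fixed allowed demand $\theta$, write $X^\theta=(P,Q_{1:S},A_{1:S})$ and $e_i=H(W_i\mid X^\theta)$. The numbers $e_i$ depend on $\theta$. Since $(P,Q_{1:S})$ is independent of the files, $I(W_{1:N};X^\theta)\le\sum_sH(A_s\mid Q_s)\le R$. Hence
$$H(W_{1:N}\mid X^\theta)\ge N-R=NM-\delta.\tag{5}$$

**Lemma 2.** *For every allowed $\theta$ and every user $k$, we have $e_{d_k}\le M$. If no user in $U\subseteq[K]$ demands file $n$, then*
$$NM-\delta\le\sum_{i\ne n}e_i+\sum_{k\in U}(M-e_{d_k})+H(W_n\mid \overline W_n,Z_U,X^\theta).\tag{6}$$

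*Proof.* The file $W_{d_k}$ is determined by $(Z_k,X^\theta)$, so
$$e_{d_k}+H(Z_k\mid W_{d_k},X^\theta)=H(Z_k\mid X^\theta)\le M.\tag{7}$$
This proves the first claim. The left side of (5) equals
$$H(\overline W_n\mid X^\theta)+H(Z_U\mid\overline W_n,X^\theta)+H(W_n\mid\overline W_n,Z_U,X^\theta).$$
The first term is at most $\sum_{i\ne n}e_i$. For each $k\in U$, the collection $\overline W_n$ includes $W_{d_k}$. So by (7) the second term is at most $\sum_{k\in U}(M-e_{d_k})$. ∎

The next lemma shows that near the cut-set bound the caches are almost independent, even when all files but one are known.

**Lemma 3.** *We have $\delta\ge0$. For every user $k$ and file $n$, there is a covering demand $\theta$ with*
$$H(Z_k\mid \overline W_n,Z_{[K]\setminus\{k\}},X^\theta)\ge M-r\delta.\tag{8}$$

*Proof.* Choose a file $m\ne n$. Let user $k$ alone demand file $n$, let $r$ users demand file $m$, and let each remaining file be demanded once. This accounts for $1+r+(N-2)=K$ users.

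Every file is demanded, so $e_i\le M$ for all $i$. By (5), $\sum_ie_i\ge NM-\delta$. Therefore $0\le M-e_m\le\delta$.

Apply (6) with $U=[K]\setminus\{k\}$. Its two sums add up to $(N-1)M+(r-1)(M-e_m)$, so
$$H(W_n\mid\overline W_n,Z_U,X^\theta)\ge M-\delta-(r-1)\delta.$$
Since $W_n$ is determined by $(Z_k,X^\theta)$, inequality (8) follows. ∎

**Theorem 4.** *Every scheme satisfies the inequality for its setting:*
$$\text{H:}\qquad KM-1\le rK\,\delta,\tag{9}$$
$$\text{C:}\qquad (SK-1)M-(S-1)\le rSK\,\delta,\tag{10}$$
$$\text{A:}\qquad \big(r(SK-1)+1\big)M-r(S-1)\le(r^2SK+1)\,\delta.\tag{11}$$

*Proof.* **Setting H.** In (8), remove all of $X^\theta$ except $P$ from the conditioning. The resulting entropy does not depend on $\theta$. The caches are determined by the files and $P$, so the chain rule gives
$$1\ge H(Z_{1:K}\mid\overline W_n,P)\ge\sum_{k=1}^KH(Z_k\mid\overline W_n,Z_{[K]\setminus\{k\}},P)\ge K(M-r\delta).$$
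This is (9).

**Two inequalities for open placement.** Put $X_s=(Q_s,A_s)$. By privacy, the joint distribution of $(W_{1:N},Z_{1:K},X_s)$ is the same for all allowed demands. Hence the nonnegative numbers
$$x_n=\frac1S\sum_{s=1}^SH(A_s\mid Q_s,\overline W_n),\qquad y_n=\frac1S\sum_{s=1}^SH(W_n\mid\overline W_n,Z_{1:K},X_s)$$
do not depend on the demand.

Inequality (8) stays true when $X^\theta$ is replaced by its part $X_s$. It then no longer depends on $\theta$, so it holds for all $k$ at once. The chain rule gives $H(Z_{1:K}\mid\overline W_n,X_s)\ge K(M-r\delta)$. Moreover,
$$\begin{aligned}1-H(A_s\mid Q_s,\overline W_n)&=H(W_n\mid\overline W_n,X_s)\\&=H(Z_{1:K}\mid\overline W_n,X_s)+H(W_n\mid\overline W_n,Z_{1:K},X_s).\end{aligned}$$
Averaging over $s$ gives
$$x_n+y_n\le1-K(M-r\delta).\tag{12}$$

In the other direction, for every allowed $\theta$,
$$1-e_n\le I(W_n;X^\theta\mid\overline W_n)=H(A_{1:S}\mid Q_{1:S},\overline W_n)\le Sx_n.\tag{13}$$

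**Setting C.** For a covering demand, $e_n\le M$. Then (12) and (13) give
$$1-M\le S(1-KM+rK\delta),$$
which is (10).

**Setting A.** Take distinct files $n$ and $m$. Let nobody demand file $m$, let $r+1$ users demand file $n$, and let each remaining file be demanded once.

Apply (6) to file $m$ with $U=[K]$. Its two sums add up to $KM-re_n$. Its last term is at most $H(W_m\mid\overline W_m,Z_{1:K},X_s)$ for every $s$, and hence at most $y_m$. Since $K-N=r-1$, we obtain
$$re_n\le(r-1)M+\delta+y_m.$$
Together with (13), this gives
$$r-(r-1)M-\delta\le rSx_n+y_m\le rS(x_n+y_m).$$
Average over $(n,m)=(1,2)$ and $(2,1)$, and use (12) for files 1 and 2. The result is
$$r-(r-1)M-\delta\le rS(1-KM+rK\delta),$$
which rearranges to (11). ∎

**Note 1.** The proof of (9) does not use privacy, and we include it for completeness. Lower bounds beyond $M=1/K$ for ordinary coded caching are studied in [10]. The cost of privacy appears in (10) and (11).

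**Theorem 5.** *Let $S\ge2$, $2\le N\le K$ and $0\le M\le N$. With the thresholds in (2),*
$$\begin{aligned}R^*_{\rm H}(M)=N(1-M)&\iff M\le M_{\rm H},\\ R^*_{\rm C}(M)=N(1-M)&\iff M\le M_{\rm C},\\ R^*_{\rm A}(M)=N(1-M)&\iff M\le M_{\rm A}.\end{aligned}$$

*Proof.* The inequality $\delta\ge0$ and (9)–(11) are linear in $(M,R)$, so they also hold for limits of attained pairs. Theorems 1 and 2, with memory sharing with $(0,N)$, attain $\delta=0$ up to each threshold. Above the threshold, the left side of the corresponding inequality in Theorem 4 is positive, which forces $\delta>0$. ∎

**Theorem 6.** *Let $S\geq 2$ and $N=K\geq2$. Then*
$$R^*_{\rm A}(M)=\begin{cases}N(1-M),&0\le M\le\dfrac{S-1}{SN},\\[2mm] N(1-M)+\dfrac{SNM-S+1}{SN+1},&\dfrac{S-1}{SN}\le M\le M'.\end{cases}$$

*Proof.* Here $r=1$ and $M_{\rm A}=\frac{S-1}{SN}$, so the first line is part of Theorem 5. Inequality (11) reads
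$$\delta\ge\frac{SNM-S+1}{SN+1}.$$
The point of Theorem 2 meets this with equality. At $M=M'$, writing $F=SN(N-1)-1$, the right side is
$$\frac{(S-1)(SN^2-F)}{F(SN+1)}=\frac{S-1}{F}.$$
So the point of Theorem 3 also meets it with equality. Memory sharing between the two points gives the second line. ∎

**Corollary 1.** *For $N=K=2$ and every $S\ge2$,*
$$R^*_{\rm A}(M)=\begin{cases}2(1-M),&0\le M\le\frac{S-1}{2S},\\[1mm] \frac{(S+1)(3-2M)}{2S+1},&\frac{S-1}{2S}\le M\le\frac{2(S-1)}{2S-1},\\[1mm] \frac{(S+1)(2-M)}{2S},&\frac{2(S-1)}{2S-1}\le M\le2.\end{cases}$$

*Proof.* The first two lines are Theorem 6 with $N=2$. The third line is [4, Corollary 1]. ∎

This rate was shown to be achievable in [4, Theorem 1]. The new part is the converse on the middle interval for $S\ge4$.

## V. Comparison with the schemes in [4] and [8]

The integer in (1) is
$$q=\sum_{k=1}^N\sum_{s=1}^S\binom Nk\left\lceil\frac{k(N-1)}N\,\phi_s(S,k)\right\rceil,$$
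where the $\phi_s(S,k)$ are repetition numbers defined in [8, Section II]. They satisfy $\phi_1(S,1)=1$ and $\sum_{k,s}\binom{N-1}{k-1}\phi_s(S,k)=S^{N-1}$ [8, Appendix A].

Without the ceilings, the sum defining $q$ would therefore be $(N-1)S^{N-1}$. The ceiling in the term $k=s=1$ adds $1$ to it. So $q\ge(N-1)S^{N-1}+1$, and
$$M_{\rm RR}<\frac1K=M_{\rm H}$$
for all parameters. Theorem 1 thus strictly extends the result of [8] in its own setting, and by Theorem 5 the cut-set bound cannot be met at any larger cache size.

By [8, Appendix B], $M_{\rm RR}=2^{1-N}/K$ when $S=2$, and $M_{\rm RR}=\frac{S-1}{SK}$ when $N=2$. Since $M_{\rm A}\ge\frac{S-1}{SK}$, in both cases Theorem 2 covers the whole range of [8] with neither of its two assumptions. Some values are given below.

| $(S,N,K)$ | $M_{\rm RR}$ | $M_{\rm H}$ | $M_{\rm C}$ | $M_{\rm A}$ |
|---|---|---|---|---|
| $(3,3,3)$ | $4/27$ | $1/3$ | $1/4$ | $2/9$ |
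| $(3,3,5)$ | $4/45$ | $1/5$ | $1/7$ | $6/43$ |
| $(2,10,10)$ | $1/5120$ | $1/10$ | $1/19$ | $1/20$ |
| $(4,5,5)$ | $27/160$ | $1/5$ | $3/19$ | $3/20$ |

In the last row $M_{\rm RR}>M_{\rm C}$. By Theorem 5, no scheme with open placement attains the pair (1) for those parameters.

By [8, Lemma 2], the pair (1) lies strictly below every line joining $(0,N)$ to another corner point of the product design. Hence the product design has rate greater than $N(1-M)$ for all $M>0$. Theorem 2 improves on it throughout $0<M\le M_{\rm A}$, in the same setting.

We have not determined the threshold for hidden placement with arbitrary demands. It lies between $M_{\rm A}$ and $1/K$: the scheme of Theorem 2 works after any relabelling of the users, and (9) still applies.

## Appendix: Proof of Theorem 3

Let $N=K$ and $\ell=N(N-1)$. We construct, for all demands, a base scheme of type $(\ell,N,a,b,1)$ with
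$$a=\ell-2,\qquad b=N\ell-N^2.$$
Lemma 1 then gives $F=S\ell-1$, $M=M'$ and $R=N-(S-1)(N^2-1)/F=R'$.

The placement, and the delivery for distinct demands, are those of [9] with $g=N-1$. For repeated demands we change the delivery to respect the per-file limit $a$.

**Placement.** There are $N$ layers. Layer $j$ contains the symbols $w^j_{i,k}$ for $i\ne j$ and $k\in[N]$, where $w^j_{i,k}$ belongs to file $i$. User $k$ stores
$$z_k^j=\sum_{i\ne j}w^j_{i,k},\qquad j\in[N].$$
Thus layer $j$ is a CFL placement of the files other than $j$. If nobody demands file $j$, the CFL delivery can be used on that layer.

**Case 1: all demands are distinct.** By symmetry among the users, assume $d_k=k$. For each file $i$, let $c_i$ be a fixed one of the $N-1$ symbols $w^j_{i,j}$, $j\ne i$. For file $i$ send

- the $(N-1)(N-2)$ symbols $w^j_{i,k}$ with $k\notin\{i,j\}$;
- the $N-2$ sums of $c_i$ with the other symbols $w^j_{i,j}$.

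This is $N(N-2)=\ell-N\le a$ forms per file, and $b$ forms in total. The further form is $\sum_ic_i$.

For $j\ne k$, user $k$ has received every term of $z_k^j$ except $w^j_{k,k}$, so it finds that symbol. From $z_k^k$ and the transmitted sums it computes $\sum_{i\ne k}c_i$, and the further form then gives $c_k$. This yields every $w^j_{k,j}$. The remaining symbols of file $k$ were sent directly.

**Case 2: exactly one file $m$ is not demanded.** One file $n$ is then demanded twice, and every file other than $m$ and $n$ is demanded once.

Use the CFL delivery on layer $m$. On the other layers, send all symbols of the demanded files, with the following exception. For each of the $N-2$ users $k$ with $d_k\ne n$, send $w^n_{m,k}$ in place of $w^n_{d_k,k}$. Only user $k$ needs the omitted symbol, and it recovers it from $z^n_k$.

File $n$ contributes $\ell-1=a+1$ forms. File $m$ contributes $N-2\le a$ forms, and each other file contributes $a$. The total is $(N-1)(\ell-1)=b+1$. Counting one form of file $n$ as the further form meets both limits.

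**Case 3: at least two files $m,m'$ are not demanded.** Here $N\ge3$. Use the CFL delivery on layers $m$ and $m'$. On the other layers, send all symbols of the demanded files.

Each demanded file contributes $\ell-2=a$ forms. Files $m$ and $m'$ contribute $N\le a$ forms each. Any other undemanded file contributes $2N$ forms. Such a file exists only if $N\ge4$, and then $2N\le a$. The total is at most
$$2N+(N-2)(\ell-2)=b+1-(N-3)(N+1)\le b+1.$$
Counting any one form as the further form meets both limits. ∎
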